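# The Gaussian Graphical Models Whose Determinant Has a Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molkaraie found a closed form for the determinant of a Gaussian model on the replacement product of two complete graphs, by passing to the dual model and applying the Matrix Determinant Lemma once. We determine how far this result extends, allowing any base graph and any edge parameters. By a closed form we mean a bounded-depth expression in the vertex variances, built from sums, products and arbitrary analytic functions of one variable. A family of models has closed forms of size polynomial in the number of free variances if and only if a bounded number of nested applications of the same lemma suffices. Linear size is then enough. For a hereditary class of base graphs with one common nonzero correlation, the dividing line is bounded shrub-depth. The lower bounds are unconditional.

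## I. INTRODUCTION

A centred Gaussian vector with covariance matrix $\Sigma$ has the density
$$\det(2\pi\Sigma)^{-1/2}\exp\big(-\tfrac12\,x^\top\Sigma^{-1}x\big).$$
In a graphical model the exponent is given by local factors. The determinant is a global quantity, and explicit expressions for it are rare.

Molkaraie [1] gave such an expression for a model on the complete graph $\mathcal K_n$, whose interaction graph is the replacement product of $\mathcal K_n$ and $\mathcal K_{n-1}$. Every vertex has its own variance, and all edges share one correlation coefficient. The information matrix of the dual model is diagonal plus rank one, so the Matrix Determinant Lemma applies. The later closed forms for complete bipartite graphs [2] concern dual matrices that are diagonal plus rank two.

The method can be nested: remove a rank-one term, split the remainder into diagonal blocks, and repeat inside each block. We call the number of rounds needed the *nesting number*. In this paper we prove that no other method gives closed forms for any further family.

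- For an arbitrary family of models, bounded nesting number is equivalent to a closed form in which every variance occurs a bounded number of times, as in [1]. It is also equivalent to having, for every subset of the variances, a closed form of size polynomial in the size of that subset (Proposition 1).
- For a hereditary graph class with two possible correlation values, there are closed forms of size $O(n)$ if the class has bounded shrub-depth. Otherwise every fixed depth requires size $n^{(\log n)^{\Omega(1)}}$ for infinitely many $n$ (Proposition 2).

For instance, changing the correlation in [1] along a perfect matching preserves the closed form, whereas changing it along a Hamiltonian path destroys it.

Superpolynomial lower bounds at bounded depth are due to Limaye, Srinivasan and Tavenas [3], and were extended to limits of circuits in [4]. The continuant was shown to be universal for formulas in [5]. Ferman [6] deduced that continuants and generic Hankel determinants are hard at bounded depth, and reports independent work by Andrews and Wigderson. These results concern particular polynomials. Our contribution is to find a continuant inside $\det(\operatorname{diag}(v)+A)$ for *every* real symmetric matrix $A$ of large nesting number.

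The nesting number is a real analogue of SC-depth [7] and is related to rank-depth [8]. Long paths are known to be unavoidable as vertex-minors of graphs of large rank-depth [9]. Fans are unavoidable as minors of matroids of large branch-depth and bounded branch-width [10]. We borrow the nested "lollipops" of [10], but we must handle real entries without any bound on width. Proposition 2 uses Mählmann's forbidden induced subgraphs [11]. We know of no earlier characterization of the matrices for which this determinant has small bounded-depth expressions.

Sections II and III give the notation and the model. Closed forms are defined in Section IV and the nesting number in Section V. Sections VI and VII extract the continuant. The two propositions are proved in Section VIII, and Section IX contains examples.

## II. Notation and preliminaries

Let $A$ be a real symmetric matrix indexed by a finite set $V$. We write $A[F,F']$ for a submatrix and $A[F]=A[F,F]$. The graph of $A$ joins $i\ne j$ when $A[i,j]\neq0$. Paths, components and connectivity refer to this graph. The all-ones matrix is $J$, and $\mathrm i=\sqrt{-1}$. With $D_v=\operatorname{diag}(v)$, put
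$$f_A(v)=\det(D_v+A).$$
This polynomial is *multi-affine*, i.e., of degree at most one in each variable. Limits of polynomials are taken coefficientwise.

**Lemma 1.** If the columns of $A[V,W]$ are independent, then $f_A$ does not vanish identically on $v_W=0$.

*Proof.* Set $v_j=\mathrm i$ for $j\notin W$ and suppose $(D_v+A)u=0$. The imaginary part of $u^*(D_v+A)u$ shows that $u$ is supported on $W$. Then $Au=0$, so $u=0$. $\square$

If $A[P]$ is invertible and $Q=V\setminus P$, the *sweep* of $A$ on $P$ is
$$A^P=\begin{bmatrix}-A[P]^{-1}&A[P]^{-1}A[P,Q]\\ A[Q,P]A[P]^{-1}&A[Q]-A[Q,P]A[P]^{-1}A[P,Q]\end{bmatrix}.\tag{1}$$
This is the symmetric form of the principal pivot transform [12]. Taking Schur complements gives
$$f_{A^P}(v)=\det(A[P])^{-1}\Big(\prod_{i\in P}v_i\Big)f_A(-1/v_P,\,v_Q).\tag{2}$$
A sweep preserves direct sums, and sweeping twice on $P$ restores $A$ up to signs. Hence, for $U\supseteq P$, the matrix $A^P[U]$ is connected if and only if $A[U]$ is. Two matrices are *sweep-equivalent* if they are related by sweeps and real changes of the diagonal.

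Let $f$ be multi-affine and $Z\subseteq V$. A *reduct of $f$ on $Z$* is a limit of polynomials
$$\lambda\prod_{i\in Z}(\gamma_iv_i+\delta_i)\cdot f\Big(\Big(\frac{\alpha_iv_i+\beta_i}{\gamma_iv_i+\delta_i}\Big)_{i\in Z},\ \xi\Big),\tag{3}$$
where all constants are complex, $\alpha_i\delta_i\ne\beta_i\gamma_i$, and $\xi\in\mathbb C^{V\setminus Z}$. The operations (3) are linear in $f$, and a composition of two of them is a limit of such operations. Thus a reduct of a reduct is a reduct. If $B$ is sweep-equivalent to $A$, then $f_{B[Z]}$ is a reduct of $f_A$: use (2), and let the variables outside $Z$ tend to infinity.

The *continuant* $\kappa_t(y)$ is the determinant of the $t\times t$ tridiagonal matrix with diagonal $y$ and with $\mathrm i$ on the two adjacent diagonals. We say that $f$ *contains $\kappa_t$ on $Z$* if $\kappa_t$ is a limit of scalar multiples of affine substitutions into a reduct of $f$ on $Z$. In that case $f$ also contains all shorter continuants. If the graph of $B$ is a path on $t$ vertices, a translation and a complex diagonal scaling show that $f_B$ contains $\kappa_t$.

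## III. The model and its dual matrix

Let $\mathcal G=(V,\mathcal E)$ be a simple graph with $n$ vertices. As in [1], an edge $\{i,j\}$ carries two variables $x_{ij},x_{ji}$ and a bivariate Gaussian factor. Its covariance matrix is
$$K_{ij}=\sigma_{ij}^2\begin{bmatrix}1&\rho_{ij}\\ \rho_{ij}&1\end{bmatrix},\qquad|\rho_{ij}|<1.$$
A vertex $i$ carries the factor $\exp\big(-(\sum_jx_{ij})^2/(2v_i)\big)$, where $v_i>0$ is the variance written $s_i^2$ in [1]. We regard the edge parameters as constants and the $v_i$ as variables.

Let $K=\bigoplus K_{ij}$ and $(\Gamma x)_i=\sum_jx_{ij}$. The information matrix is $\Sigma^{-1}=K^{-1}+\Gamma^\top D_v^{-1}\Gamma$. Sylvester's determinant identity yields the duality relation of [1] in the form
$$\det\Sigma=\frac{\det(K)\prod_iv_i}{f_A(v)},\qquad A=\Gamma K\Gamma^\top.\tag{4}$$
We call $A$ the *dual matrix*. Its off-diagonal entries are $\rho_{ij}\sigma_{ij}^2$ on edges and zero elsewhere. Up to its diagonal, every real symmetric matrix is a dual matrix.

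## IV. Closed forms and the continuant

An *expression* is a rooted tree whose leaves are variables or complex constants. Each internal node is a sum or a product of any number of arguments, or a function of one argument. Reciprocals, roots, exponentials and special functions are all allowed. The *size* is the number of leaves, and the *depth* is the height of the tree. A *formula* is an expression that uses only sums and products.

An expression represents a function if the two agree near some real point at which every function node is analytic. Agreement is required only locally, which makes the lower bounds stronger.

The next lemma follows Strassen's elimination of divisions [13].

**Lemma 2.** If a polynomial $g$ of degree at most $k$, where $k\ge2$, has an expression of depth $\Delta$ and size $S$, then it has a formula of depth $O(\Delta)$ and size $(kS)^{O(\Delta)}$.

*Proof.* Let $a$ be the base point. Replace every function node by its Taylor polynomial of degree $k$, centred at the value of its argument at $a$. This gives a formula $\tilde g$ of depth at most $3\Delta$. Its size and degree are at most $L=S(3k^2)^\Delta$, and it agrees with $g$ to order $k$ at $a$.

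Therefore $g(v)$ is the sum of the coefficients of $\tau^0,\dots,\tau^k$ in $\tilde g(a+\tau(v-a))$. By interpolation, this sum is a fixed linear combination of the values at $L+1$ choices of $\tau$. $\square$

Let $\mathrm{IMM}_{w,d}$ be the $(1,1)$ entry of a product of $d$ generic $w\times w$ matrices. We use two published results.

**(F1)** ([3], [4, Section 6.1]) For each $\Delta$ there is $\mu_0>0$ such that, for large $w$ and $d=\lfloor(\log w)/100\rfloor$, $\mathrm{IMM}_{w,d}$ is not a limit of polynomials with formulas of depth $\Delta$ and size $w^{d^{\mu_0}}$.

**(F2)** ([5, Proposition 3.5]) A polynomial with a formula of fan-in two and depth $e$ is a limit of affine substitutions into a continuant of length at most $45\cdot9^e$.

**Lemma 3.** For each $\Delta$ there is $\mu>0$ such that the following holds for large $t$. Let $f_A$ contain $\kappa_t$ on $Z$, with $|Z|\le t^4$. Suppose that, for a nonempty open set of values of the other variances, $\det\Sigma$ has an expression in $v_Z$ of depth at most $\Delta$ and size at most $S$. Then $S\ge t^{(\log t)^\mu}$.

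*Proof.* Implied constants depend only on $\Delta$. By (4) and Lemma 2, the polynomials $f_A(\cdot,\xi)$ have formulas of bounded depth and size $(St)^{O(1)}$ for an open set of real $\xi$.

Let $\mathcal Y$ be the set of multi-affine polynomials in $v_Z$ that have formulas within these bounds. There are finitely many tree shapes, so $\mathcal Y$ is constructible and its closure is an algebraic set. Since $\xi\mapsto f_A(\cdot,\xi)$ is a polynomial map, this closure contains $f_A(\cdot,\xi)$ for every complex $\xi$.

Apply the substitutions in (3) to the members of $\mathcal Y$, and use Lemma 2 again. It follows that every reduct of $f_A$ on $Z$ is a limit of polynomials with formulas of bounded depth and size $(St)^{O(1)}$. The same then holds for $\kappa_t$ and all shorter continuants.

Take $\log w=\lfloor c_0\log t/\log\log t\rfloor$ and $d$ as in (F1). Repeated halving computes $\mathrm{IMM}_{w,d}$ with fan-in two and depth $O(\log w\log d)$. For a small absolute constant $c_0$, (F2) therefore needs length at most $t$. Since $\mathrm{IMM}_{w,d}$ has at most $t$ variables, (F1) gives
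$$O(\log(St))\ge d^{\mu_0}\log w\ge(\log t)^{1+\mu_0/2}.$$
The lemma follows with $\mu=\mu_0/3$. $\square$

## V. The nesting number

Set $\nu(A)=0$ if $A$ is diagonal. For $d\ge1$, say that $\nu(A)\le d$ if, after reordering $V$, the matrix $A$ is a direct sum of real matrices $B+\lambda ww^\top$ with $\nu(B)\le d-1$. The least such $d$ is the *nesting number*. The model of [1] has $\nu\le1$.

Three properties follow directly by induction.

- **(N1)** $\nu$ does not depend on the diagonal, and $\nu(A[F])\le\nu(A)$.
- **(N2)** $\nu(A)$ is the maximum of $\nu$ over the components of $A$.
- **(N3)** Adding a symmetric matrix of rank $r$ changes $\nu$ by at most $r$.

Erasing the two off-diagonal blocks of a partition, we obtain
$$\nu(A)\le\max\{\nu(A[F]),\nu(A[V\setminus F])\}+2\operatorname{rank}A[F,V\setminus F].\tag{5}$$
In particular, deleting one index lowers $\nu$ by at most two.

**Lemma 4.** If $\nu(A)\le d$, then $f_A$ has a rational expression of depth $O(d+1)$ in which every variable occurs at most $4^d$ times.

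*Proof.* We prove this simultaneously for $f_A$ and for all forms $\langle u,u'\rangle_A=u^\top(D_v+A)^{-1}u'$ with constant $u,u'$. The diagonal case is clear. Over a direct sum, the determinants multiply and the forms add. For $A=B+\lambda ww^\top$, the Matrix Determinant Lemma and the Sherman–Morrison formula give
$$f_A=f_B\,(1+\lambda\langle w,w\rangle_B),\qquad
\langle u,u'\rangle_A=\langle u,u'\rangle_B-\frac{\lambda\langle u,w\rangle_B\langle w,u'\rangle_B}{1+\lambda\langle w,w\rangle_B}.$$
Each round adds a constant to the depth and multiplies the number of occurrences by at most four. $\square$

## VI. Matrices with a large nesting number

Fix $T\ge m\ge2$. A *general block* of $B$ is a $T\times m$ submatrix $B[Y,Z]$, with $Y\cap Z=\emptyset$, in which any $m$ rows are independent. The following lemma takes the place of a bound on width.

**Lemma 5.** Suppose that no matrix sweep-equivalent to $B$ has a general block. Let $C,Z$ be disjoint sets with $|Z|=m$. Then some $F\subseteq C$ satisfies
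$$\operatorname{rank}B[F,Z]<m,\qquad\nu(B[F])\ge\nu(B[C])-2mT^m.$$

*Proof.* Over the field $\mathbb R(v_C)$, put
$$M=D_{v_C}+B[C],\qquad G=M^{-1},\qquad H=G\,B[C,Z].$$
There cannot be $T$ rows of $H$ of which any $m$ are independent. Otherwise we could give $v_C$ generic real values and sweep on $C$, and (1) would exhibit a general block.

Consequently at most $T^m$ hyperplanes cover the rows of $H$. This is clear if the rows do not span. If they do, extend a basis to a maximal set of rows of which any $m$ are independent. This set has fewer than $T$ members, and every row lies in the span of $m-1$ of them.

Fix one of these hyperplanes, with normal vector $\zeta\in\mathbb R(v_C)^m$. Put $h=H\zeta$, $F=\{i\in C:h_i=0\}$ and $F'=C\setminus F$. The column space $\mathcal L$ of $H[F,Z]$ has dimension less than $m$. For $j\in F'$, differentiate the identity $h_F=0$ with respect to $v_j$. Since $\partial_jG=-Ge_je_j^\top G$, we get
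$$G[F,j]\,h_j=H[F,Z]\,\partial_j\zeta.$$
As $h_j\ne0$, every column of $G[F,F']$ lies in $\mathcal L$.

Now $\det G[F']=\det M[F]/\det M\ne0$. The equations $MG=I$ and $MH=B[C,Z]$ therefore give
$$B[F,F']=-M[F]\,G[F,F']\,G[F']^{-1},$$
$$B[F,Z]=M[F]\,H[F,Z]+B[F,F']\,H[F',Z].$$
All columns of $B[F,F'\cup Z]$ thus lie in $M[F]\mathcal L$, so this matrix has rank less than $m$.

We have covered $C$ by at most $T^m$ such sets $F$. Remove them from $C$ one at a time, using (5) and (N1) at each step. This gives $\nu(B[C])\le\max_F\nu(B[F])+2mT^m$. $\square$

**Lemma 6.** Let $t\ge2$ and $L=2mT^m+4m$. If $\nu(A)>t^mL$, then some matrix sweep-equivalent to $A$ has a general block or an induced path on $t$ vertices.

*Proof.* Assume that general blocks never occur. We maintain a matrix $B$ sweep-equivalent to $A$ and a list of triples $(R_j,z_j,C_j)$, $1\le j\le k$, where $k\le m$. With $C_0=V$, they satisfy:

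1. $R_j$ and $C_j$ are disjoint subsets of $C_{j-1}$.
2. $R_j$ induces a path with an end at $z_j$.
3. No edge joins $R_j\setminus\{z_j\}$ to $C_j$.
4. $B[C_j\cup\{z_j\}]$ is connected.

Initially $B=A$ and $k=0$. The *signature* is the $m$-tuple $(|R_1|,\dots,|R_k|,0,\dots,0)$, and the *reserve* is $\nu(B[C_k])$. Whenever the reserve exceeds $L$, we will increase the signature lexicographically while lowering the reserve by at most $L$. After at most $t^m$ such steps the signature leaves $\{0,\dots,t-1\}^m$, which gives the required path.

*Case $k<m$.* Choose a component $C'$ of $B[C_k]$ with the largest nesting number, and a vertex $z\in C'$. Append the triple $(\{z\},z,C'\setminus\{z\})$. The reserve drops by at most two.

*Case $k=m$.* Apply Lemma 5 to $C_m$ and $Z=\{z_1,\dots,z_m\}$, obtaining $F$. Choose a minimal dependent set of columns of $B[F,Z]$. Let $z_i$ be its member of least index, and let $W\subseteq C_i$ consist of the others. Then
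$$B[F,z_i]=B[F,W]\,c,$$
where the columns of $B[F,W]$ are independent and no entry of $c$ is zero.

We first remove all edges from $z_i$ to most of $F$. Because $c$ has no zero entry, we can change the diagonal on $W$ so that $B[W,z_i]=B[W]c$. Choose $I\subseteq F$ with $B[I,W]$ invertible, and put $P=W\cup I$. By Lemma 1, a real change of the diagonal on $I$ makes $B[P]$ invertible. Now
$$B[P]^{-1}B[P,z_i]=(c,0).$$
Sweep on $P$, and keep the name $B$. By (1), $z_i$ has no neighbour in $F\setminus I$. If $W$ is empty, this was already true and we take $P=I=\emptyset$.

For $j\le i$ we have $P\subseteq C_j$. The rows indexed by $R_j\setminus\{z_j\}$ vanish on $P$, so the sweep leaves them unchanged. It also preserves the connectivity in condition 4. Hence the first $i$ triples still satisfy conditions 1–4.

Deleting $I$ lowers the nesting number of $B[F]$ by at most $2m$. The sweep then changes $B[F\setminus I]$ by a matrix of rank at most $2m$. Thus the new $B[F\setminus I]$ has a component $C'$ whose nesting number is at least the old reserve minus $L$.

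Take a shortest path $z_i,u_1,\dots,u_p,u_{p+1}$ from $z_i$ to $C'$ in $B[C_i\cup\{z_i\}]$. Here $p\ge1$, since $z_i$ has no neighbour in $C'$. Replace the $i$-th triple by
$$(R_i\cup\{u_1,\dots,u_p\},\ u_p,\ C')$$
and discard all later triples. A shortest path is induced, and among $z_i,u_1,\dots,u_p$ only $u_p$ has a neighbour in $C'$. Together with the old condition 3, this gives conditions 1–4 for the new triple. The signature has increased in position $i$. $\square$

## VII. From a general block to the continuant

In this section $t\ge2$, $m=t(t+1)/2$ and $T=m2^m$. The value of $m$ comes from Ledermann's dimension count in factor analysis [14]. We need a version that holds for all matrices, including nongeneric ones.

**Lemma 7.** Let $B$ be symmetric and $|Z|=m$. There are $Z'\subseteq Z$ and a complex diagonal matrix $D$ such that $B[Z']+D$ has corank at least $t$.

*Proof.* Choose $u_1,\dots,u_m\in\mathbb R^t$ such that the matrices $u_iu_i^\top$ form a basis of the symmetric $t\times t$ matrices. Let $U$ have rows $u_i^\top$, and let $N_0$ be a real symmetric matrix whose kernel is the column space of $U$.

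The complex symmetric matrices of corank $t$ form a manifold with tangent space $\{E:U^\top EU=0\}$ at $N_0$. The diagonal matrices are a complement to this space, because $U^\top D_vU=\sum_iv_iu_iu_i^\top$. Hence the constructible set of sums of a corank-$t$ matrix and a diagonal matrix has an interior point, and so it is dense.

We can therefore choose $B_k\to B[Z]$, diagonal matrices $D_k$, and $t$-dimensional subspaces $\mathcal N_k\subseteq\ker(B_k+D_k)$. Pass to a subsequence along which $\mathcal N_k\to\mathcal N$ and each diagonal entry of $D_k$ converges in $\mathbb C\cup\{\infty\}$. Let $Z'$ index the finite limits, and let $D$ contain them. Taking limits in the kernel equations shows that the vectors of $\mathcal N$ vanish outside $Z'$ and lie in $\ker(B[Z']+D)$. $\square$

**Lemma 8.** If $B$ has a general block, then $f_B$ contains $\kappa_t$ on a set of at most $t^4$ variables.

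*Proof.* Let $a_i\in\mathbb R^Z$, $i\in Y$, be the rows of the block, written as column vectors. Choose $Y_0\subseteq Y$ such that the matrices $a_ia_i^\top$, $i\in Y_0$, form a basis of
$$\mathcal W=\operatorname{span}_{\mathbb C}\{a_ia_i^\top:i\in Y\}.$$
Then $|Y_0|\le m(m+1)/2\le t^4$.

*Step 1: a reduct on $Y_0$.* Let $N=B[Z']+D$ be given by Lemma 7, with corank $r\ge t$. Let the columns of $U$ be a basis of its kernel. The map $\pi(a)=U^\top a|_{Z'}$ sends $\mathbb C^Z$ onto $\mathbb C^r$.

In $f_{B[Z'\cup Y_0]}$, set the variables on $Z'$ equal to the entries of $D$. For $i\in Y_0$, substitute $v_i=-1/(\varepsilon y_i)$ and multiply by $-\varepsilon y_i$. By the Schur complement formula, the result is
$$(1+O(\varepsilon))\det\Big(N+\varepsilon\sum_{i\in Y_0}y_i\,a_i|_{Z'}\,a_i|_{Z'}^\top+O(\varepsilon^2)\Big).$$
In a basis that extends the columns of $U$, the form $N$ is the direct sum of a zero block and an invertible block. The last display therefore equals $\lambda\varepsilon^rg(y)+O(\varepsilon^{r+1})$, where $\lambda\ne0$ and
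$$g(y)=\det\sum_{i\in Y_0}y_i\,\pi(a_i)\pi(a_i)^\top.$$
So $g$ is a reduct of $f_B$ on $Y_0$.

*Step 2: a curve.* The variety $\{a\in\mathbb C^Z:aa^\top\in\mathcal W\}$ is defined by quadrics. By Bézout's inequality [15], it has at most $2^m$ irreducible components. It contains all $T=m2^m$ points $a_i$, so one component contains $m$ of them. These points are independent.

By Bertini's theorem, that component contains an irreducible curve through the $m$ points. No linear form other than zero vanishes on this curve, or on a local branch of it. Applying $\pi$ to such a branch gives an analytic arc $\gamma(\tau)\in\mathbb C^r$ with linearly independent coordinate functions. Every matrix $\gamma(\tau)\gamma(\tau)^\top$ is a linear combination of the $\pi(a_i)\pi(a_i)^\top$, $i\in Y_0$.

*Step 3: Hankel matrices.* The Wronskian of $\gamma$ is not identically zero, and we may assume it is nonzero at $\tau=0$. There is then an invertible $Q$ with $(Q\gamma(\tau))_j=\tau^j+O(\tau^r)$ for $0\le j<r$. For $Q_\varepsilon=\operatorname{diag}(\varepsilon^{-j})\,Q$ we have
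$$Q_\varepsilon\gamma(\varepsilon\tau)\to b(\tau)=(1,\tau,\dots,\tau^{r-1})^\top\qquad(\varepsilon\to0).$$
The matrices $b(k)b(k)^\top$, $1\le k\le2r-1$, form a basis of the $r\times r$ Hankel matrices. By Step 2,
$$\det(Q_\varepsilon)^2\det\sum_{k=1}^{2r-1}y'_k\,\gamma(\varepsilon k)\gamma(\varepsilon k)^\top$$
is a scalar multiple of a linear substitution into $g$. After a linear change of variables, its limit is the generic Hankel determinant $\det(h_{i+j})_{0\le i,j<r}$.

*Step 4: the continuant.* That this determinant degenerates to a continuant is shown in [6]. For completeness, put $h_k=\varepsilon^{-\lceil k^2/2\rceil}\eta_k$ and multiply row $i$ and column $i$ by $\varepsilon^{i^2}$. The $(i,j)$ entry becomes $\varepsilon^{\lfloor(i-j)^2/2\rfloor}\eta_{i+j}$, so the limit is the generic symmetric tridiagonal matrix. Setting $\eta_k=\mathrm i$ for odd $k$ gives $\kappa_r$, and $r\ge t$. $\square$

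## VIII. The models with a closed form

**Proposition 1.** For any family of models as in Section III, the following are equivalent.

**(a)** The dual matrices have bounded nesting number.

**(b)** There are $\Delta,c$ such that, for every model, $\det\Sigma$ has an expression of depth at most $\Delta$ in which each variance occurs at most $c$ times.

**(c)** There are $\Delta,c$ such that, for every model and every $Z\subseteq V$, there is a nonempty open set of values of the other variances for which $\det\Sigma$ has an expression in $v_Z$ of depth at most $\Delta$ and size at most $(|Z|+1)^c$.

*Proof.* Lemma 4 and (4) show that (a) implies (b).

Assume (b). Fix the variances outside $Z$ near the base point, and merge the constant arguments of each node. At most $c|Z|$ variable leaves and $\Delta c|Z|+1$ constant leaves remain. This gives (c), with size linear in $|Z|$.

Assume (c). Choose $t$ so large that Lemma 3 applies and $t^{(\log t)^\mu}>(t^4+1)^c$. Take $m,T$ as in Section VII. If some dual matrix had $\nu(A)>t^m(2mT^m+4m)$, Lemma 6 would give a sweep-equivalent matrix with an induced $t$-vertex path or a general block. In either case $f_A$ would contain $\kappa_t$ on at most $t^4$ variables, by Section II or Lemma 8. This contradicts Lemma 3. $\square$

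Some condition on subsets is necessary in (c), because adding exponentially many isolated vertices makes any expression polynomial in $n$. For hereditary graph classes, we now show that the size of a single expression in all the variances already decides the matter. We use a hybrid argument in the style of [16].

**Lemma 9.** Let $g\ne0$ and $p_1,\dots,p_q$ be multi-affine. Suppose that the $p_j$ have disjoint nonempty sets of variables, and that each depends on all of its variables. If $g$ vanishes at all common complex zeros of the $p_j$, then some $p_j$ is a reduct of $g$.

*Proof.* Let $j$ be least such that $g$ vanishes wherever $p_1,\dots,p_j$ do. Then $j\ge1$, and there is a point at which $p_1=\dots=p_{j-1}=0$ and $g\ne0$. Fix all variables except those of $p_j$ at this point. We obtain a nonzero multi-affine polynomial that vanishes on the zeros of $p_j$. Since $p_j$ is squarefree, it divides this polynomial. Comparing degrees in each variable shows that the quotient is constant. $\square$

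A graph class is *hereditary* if it is closed under induced subgraphs. It has *bounded shrub-depth* [7] if there are $d,k$ such that every member has the following description. Its vertices are the leaves of a rooted tree, all at depth $d$. They are coloured with $k$ colours, and adjacency depends only on the colours and on the distance in the tree.

A *flip* with respect to a vertex partition complements the adjacency within some parts and between some pairs of parts. The *half-graph of order $t$* has vertices $a_1,\dots,a_t,b_1,\dots,b_t$ and edges $a_ib_j$ for $i\le j$.

**(F3)** ([11, Theorem 1.6]) For every $t$, a hereditary class of unbounded shrub-depth contains one of the following:

- a flip of $t$ disjoint $t$-vertex paths, where the $j$-th part consists of the $j$-th vertices of the paths;
- a flip of the half-graph of order $t$, where the parts are its two sides.

Fix $\theta_0\ne\theta_1$. To each graph $\mathcal H$, assign a model whose dual matrix has the entry $\theta_1$ on the edges of $\mathcal H$ and $\theta_0$ on its non-edges. This covers the model of [1] on the base graph $\mathcal H$, with $\rho\ne0$. It also covers the model on $\mathcal K_n$ with one correlation on $\mathcal H$ and another on its complement.

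**Proposition 2.** Let $\mathcal C$ be a hereditary graph class. If $\mathcal C$ has bounded shrub-depth, then $\det\Sigma$ has rational expressions of bounded depth and size $O(n)$. Otherwise, for each $\Delta$ there are $\mu>0$ and arbitrarily large graphs in $\mathcal C$ for which every expression of depth $\Delta$ has size at least $n^{(\log n)^\mu}$.

*Proof.* Suppose that the off-diagonal entries of a symmetric matrix depend only on colours and distances as above. Subtract a symmetric matrix of rank at most $k$ that depends only on the colours and matches the entries at distance $2d$. What remains is a direct sum of matrices of the same kind, with trees of depth $d-1$. By induction $\nu\le kd$, and Lemma 4 with (4) gives the first claim.

Now let the shrub-depth be unbounded, and let $t\ge2$. By (F3) and heredity, $\mathcal C$ contains a flip of $t+1$ paths on $t$ vertices, or a flipped half-graph of order $3t$. We show in both cases that $f_A$ contains $\kappa_t$ on at most $2t$ variables. Since $t\le n=O(t^2)$, Lemma 3 then gives the bound, with a smaller $\mu$. We may change the diagonal of $A$ freely.

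*Flipped paths.* Here $A=I_{t+1}\otimes B+J_{t+1}\otimes E$, where $B$ and $E$ are $t\times t$ and the graph of $B$ is a path. The second term has rank at most $t$. Thus $f_A$ vanishes whenever all $t+1$ copies of $f_B$ vanish. By Lemma 9, one of these copies is a reduct of $f_A$.

*Flipped half-graphs.* Here $A=A_0+E$, where $A_0$ is $\delta=\pm(\theta_1-\theta_0)$ times the adjacency matrix of the half-graph. The matrix $E$ is constant on each of the four blocks, so its rank is at most two. A triangular all-ones matrix has a bidiagonal inverse. Hence $B=A_0^{-1}$ has zero diagonal, and its graph is the path $a_1b_1a_2b_2\cdots a_{3t}b_{3t}$.

Deleting $W=\{a_{t+1},a_{2t+1}\}$ splits this path into three paths $V_1,V_2,V_3$, each with $2t-1$ or $2t$ vertices. On the rows $b_1,b_{t+1},b_{2t+1}$, the two columns of $A[V,W]$ have the forms $(e,e+\delta,e+\delta)$ and $(e,e,e+\delta)$. They are independent, so $g=f_A|_{v_W=0}$ is nonzero by Lemma 1.

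Put $p_j=\det(I+D_{v_{V_j}}B[V_j])$. Each edge of $V_j$ contributes a nonzero quadratic term, so $p_j$ depends on all its variables. If $v_W=0$ and all three $p_j$ vanish, then
$$D_v+A_0=(I+D_vB)A_0$$
has corank at least three, and therefore $g=0$. By Lemma 9, some $p_j$ is a reduct of $f_A$. Inverting its variables gives $f_{B[V_j]}$, which contains $\kappa_t$. $\square$

## IX. Numerical examples

Both examples are on $\mathcal K_n$ with a common edge variance $\sigma^2$ and two distinct nonzero correlations $\rho,\rho'$. Their interaction graph is the same replacement product as in [1].

In the first example, the vertices are partitioned into groups $V_1,\dots,V_k$. The correlation is $\rho'$ within a group and $\rho$ between groups, so $\nu\le2$. Put
$$d_i=v_i+(n-1-\rho')\sigma^2,\qquad\eta=(\rho'-\rho)\sigma^2,\qquad\tau_j=\sum_{i\in V_j}1/d_i.$$
The recursion in Lemma 4 gives
$$f_A(v)=\Big(1+\rho\sigma^2\sum_j\frac{\tau_j}{1+\eta\tau_j}\Big)\prod_j(1+\eta\tau_j)\prod_id_i.$$
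Take $n=4$, two groups of size two, $\sigma^2=v_i=1$, $\rho=1/4$ and $\rho'=1/2$. The formula gives $\frac54\left(\frac87\right)^2\left(\frac72\right)^4=245$. This is the product of the eigenvalues $5,4,\frac72,\frac72$ of $D_v+A$.

In the second example, the correlation is $\rho'$ along a Hamiltonian path and $\rho$ elsewhere. Let $t=\lfloor(n-1)/2\rfloor$. The first $t$ and last $t$ vertices of the path index a principal submatrix that is a rank-one perturbation of two disjoint paths. By Lemma 9, $f_A$ contains $\kappa_t$ on $t$ variables. By Lemma 3, every expression of fixed depth for $\det\Sigma$ has size $n^{(\log n)^{\Omega(1)}}$. The matrix is tridiagonal plus rank one, so a recursion still evaluates its determinant in $O(n)$ operations.

## X. Conclusion

The closed form of [1] extends exactly to the families of models whose dual matrices have bounded nesting number. Allowing polynomial size or arbitrary analytic functions of one variable adds no further family. For hereditary graph classes, the condition is bounded shrub-depth.

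We have not optimized the bound on the nesting number in Proposition 1. We also leave open whether, for arbitrary real edge parameters, closure under principal submatrices allows condition (c) to be imposed only for $Z=V$, as it does in Proposition 2.

## References

[1] M. Molkaraie, "The exact determinant of a specific class of sparse positive definite matrices," *Proc. IEEE ISIT*, 2023. arXiv:2311.06632.

[2] M. Molkaraie, "On the equivalence of Gaussian graphical models defined on complete bipartite graphs," arXiv:2505.02384.

[3] N. Limaye, S. Srinivasan, and S. Tavenas, "Superpolynomial lower bounds against low-depth algebraic circuits," *Proc. FOCS*, 2021.

[4] R. Andrews and M. A. Forbes, "Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals," *Proc. STOC*, 2022. arXiv:2112.00792.

[5] K. Bringmann, C. Ikenmeyer, and J. Zuiddam, "On algebraic branching programs of small width," *J. ACM*, 2018. arXiv:1702.05328.

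[6] A. Ferman, "The complete extended Euclidean scheme is not in piecewise arithmetic $\mathrm{AC}^0$," arXiv:2608.01987.

[7] R. Ganian, P. Hliněný, J. Nešetřil, J. Obdržálek, and P. Ossona de Mendez, "Shrub-depth: Capturing height of dense graphs," *Log. Methods Comput. Sci.*, 2019.

[8] M. DeVos, O. Kwon, and S. Oum, "Branch-depth: Generalizing tree-depth of graphs," *European J. Combin.*, 2020.

[9] O. Kwon, R. McCarty, S. Oum, and P. Wollan, "Obstructions for bounded shrub-depth and rank-depth," *J. Combin. Theory Ser. B*, 2021.

[10] J. P. Gollin, K. Hendrey, D. Mayhew, and S. Oum, "Obstructions for bounded branch-depth in matroids," *Advances in Combinatorics*, 2021.

[11] N. Mählmann, "Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO," arXiv:2501.13903.

[12] M. J. Tsatsomeros, "Principal pivot transforms: Properties and applications," *Linear Algebra Appl.*, 2000.

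[13] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, 1973.

[14] W. Ledermann, "On the rank of the reduced correlational matrix in multiple-factor analysis," *Psychometrika*, 1937.

[15] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute," *Proc. STOC*, 1980.

[16] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, 2004.
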